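# CLAMP: Locally Adapting Matching Pursuit Recovers a Signal with g Groups from K + O(g log(N/g)) Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Dutta and De gave a recovery guarantee for locally adapting matching pursuit (LAMP) under the restricted isometry condition δ_{K+1} < 1/(3√K). It makes no use of clustering and calls for about K² log(N/K) random measurements. Model-based methods recover K nonzero entries lying in g unknown groups from a constant multiple of K + g log(eN/g) measurements. We remove the constant in front of K. A cumulative version of LAMP recovers any fixed such signal, exactly and in polynomial time, from K + O(g log(eN/g)) Gaussian, Bernoulli or other subgaussian measurements, with high probability. Group lengths and amplitudes are arbitrary, and the whole dictionary is searched at most g times. For general signals and noisy data, its prediction error is within a factor arbitrarily close to one of the best least squares fit on g groups. For this stable guarantee, the term K and the order of the additive term are both optimal. The algorithm also recovers all signals uniformly, either under the original hypothesis or under an absolute isometry constant on clustered supports.**

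## I. Introduction

The echo of an extended target in impulse radar occupies a few runs of consecutive time samples. A receiver that knew where these runs were would need one measurement for each of their $K$ samples. This paper determines the extra cost of not knowing.

Dutta and De [1] designed LAMP for such signals. It finds a seed by a search over all $N$ columns of the sensing matrix, and adds neighbours while each one lowers the residue by more than a threshold. Their guarantee requires $\delta_{K+1}<1/(3\sqrt K)$ and a threshold that depends on the unknown signal. It does not bound the number of searches by the number $g$ of groups.

We modify LAMP so that the threshold applies to the cumulative evidence along a run, and so that earlier choices can be revised. The resulting algorithm, CLAMP, needs only

$$M=K+O\big(g\ln(eN/g)\big) \tag{1}$$

random measurements and at most $g$ global searches. Thus $M=(1+o(1))K$ whenever the average group length is much larger than $\ln N$. Some modification is necessary, since the first seed of LAMP can be wrong even with $\frac14K\ln N$ measurements.

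Section II sets up the problem and Section III reviews earlier work. Section IV contains the algorithm, its guarantees and a matching lower bound. Section V treats B-scans, and Section VI lists open questions.

## II. Sparse Problem Preliminaries

We observe

$$y=Ax+\sigma a_0, \tag{2}$$

where

(i) $x\in\mathbb R^N$ is the signal,

(ii) $A=[a_1\cdots a_N]$ is the $M\times N$ sensing matrix,

(iii) $\sigma a_0$ is noise, with $\sigma=0$ for exact data.

The *groups* of a set $S\subseteq\{1,\dots,N\}$ are its maximal runs of consecutive indices, and $g(S)$ is their number. A signal supported in $S$ may have zeros inside $S$.

We use two kinds of assumption on $A$. First, $\delta(k,l)$ denotes the least $\delta$ such that

$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$$

for every $v$ supported in a set with at most $k$ indices and at most $l$ groups. The usual restricted isometry constant is $\delta_k=\delta(k,k)\ge\delta(k,l)$.

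Second, in the *random model*, all entries of $\sqrt M a_0,\dots,\sqrt M a_N$ are independent, with mean zero, variance one and subgaussian norm at most $\kappa$. This includes the Gaussian and $\pm1$ matrices considered in [1].

## III. Existing Recovery Techniques

We write $A_T$ and $x_T$ for restrictions to $T$, and $P_T^\perp$ for the projection onto the orthogonal complement of the range of $A_T$. The least squares estimate supported on $T$ is $\hat x(T)$. Its residue is $r=P_T^\perp y$, and $R(T)=\|r\|^2$.

### A. Orthogonal Matching Pursuit and Orthogonal Least Squares

The hypothesis in [1] comes from the analysis of orthogonal matching pursuit (OMP) by Davenport and Wakin [2]. Mo [3] obtained the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$, and the corresponding problem for orthogonal least squares is settled in [4]. Absolute isometry constants suffice if OMP runs for $30K$ iterations [5], or even $\lceil2.8K\rceil$ [6]. Tropp and Gilbert [7] showed that OMP recovers a fixed signal from $O(K\ln N)$ random measurements. In all these results a logarithm multiplies $K$.

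### B. Algorithms for Group Sparse Recovery

Block OMP [8] and the group Lasso need the candidate blocks in advance. For long blocks, the group Lasso bound of [9] has leading term $2K$.

The closest result for unknown groups is due to Cevher, Indyk, Hegde and Baraniuk [11], in the framework of [12]. They obtain uniform, robust, polynomial time recovery from $O(K+g\ln(eN/g))$ measurements. Their argument needs a near isometry on several supports at once, so it cannot apply when $M$ is close to $K$.

The closest result with leading constant one is due to Donoho, Johnstone and Montanari [10]. By state evolution, message passing with block James–Stein shrinkage approaches $M=K$ as the block length grows. There the partition is known, the matrix is Gaussian, $K/N$ is fixed as $N\to\infty$, and success means vanishing mean square error. The bound (1) has none of these restrictions.

### C. Least Squares Model Selection

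Breiman and Freedman [13] and Leeb [14] studied the prediction error $\|\hat x(T)-x\|^2+\sigma^2$ for Gaussian designs. Leeb showed that minimizing the generalized cross-validation score over a large family of supports nearly minimizes this error. For our family, direct minimization would require about $(N/g)^{2g}$ fits. CLAMP reaches a comparable guarantee in polynomial time.

## IV. CLAMP: The Proposed Algorithm

### A. Implementation

The parameters are a group budget $G$, an index budget $B$, a reserve $d>0$ and a number $\gamma\in(0,\frac12]$. Let $\mathcal F$ be the family of sets with at most $G$ groups. Given the current support $T$, define

$$h=1-\frac{|T|}{B},\qquad q=h\,\hat x(T)+A^{\mathsf T}r,\qquad w_j=q_j^2-\frac{(2-\gamma)R(T)}{B},\qquad \psi(T)=\frac{R(T)}{h^2}. \tag{3}$$

Put $w(U)=\sum_{j\in U}w_j$ and $w^*=\max_{U\in\mathcal F}w(U)$. A candidate $T'\in\mathcal F$ is *accepted* if $|T'|\le B-d$, the matrix $A_{T'}$ has full column rank, and $\psi(T')\le(1-\gamma/2)\psi(T)$.

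```
PSEUDO CODE
INPUT: A, y, G, B, d, γ        STARTING CONDITIONS: T = W = ∅

While R(T) > 0
   Local search:  T' = a maximizer of w over members of F contained in W
   If T' is not accepted
      Global search:  T' = a maximizer of w over F
      If T' is not accepted, leave the loop
      Add to W all indices within distance 2B of T'
   T = T'

OUTPUT: the least squares estimate on T
```

Global searches supply seeds, and local searches adapt the groups around them. The algorithm terminates because $\psi$ strictly decreases. Each search is a maximum-scoring segment problem [15], which dynamic programming solves in $O(G)$ operations per candidate index.

Several ingredients are borrowed. Alternating selection with least squares is the scheme of hard thresholding pursuit [16]. A threshold scaled by the residue is used in [17], and the factor $h$ is the degrees of freedom correction of [18]. For $B=M$, the score $\psi$ is proportional to generalized cross-validation [19], and the iteration acts as a noisy form of Dinkelbach's method [20] for minimizing a ratio. The set $W$ is a working set of the kind common in Lasso solvers.

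### B. Recovery Guarantee for CLAMP

The first theorem is uniform over signals and covers the hypothesis of [1].

**Theorem 1.** *Let $\sigma=0$, and let $x$ be supported in a set $S$ of $K$ indices and $g\le G/2$ groups. Take $\gamma=\frac12$, $B=12K$ and $d=10K$. Assume either*

*(i) $\delta(4K,3G)\le\frac18$, or*

*(ii) $\delta_{K+1}<1/(3\sqrt K)$ and $G\ge K$.*

*Then CLAMP returns $x$ after at most $g$ global searches. Under (ii) it never selects an index outside $S$.*

Since $\delta_{4k}\le7\delta_k$ for $k\ge2$ [21], condition (i) holds whenever $\delta_{K+1}\le1/56$. Recovery under an absolute isometry constant is known for other algorithms [11], [16]. Theorem 1 adds the bound of $g$ searches, whatever the dynamic range of $x$.

The second theorem is our main result. Here the algorithm does not know $K$ or $\sigma$.

**Theorem 2.** *In the random model there is $C=C(\gamma,\kappa)$ with the following property. Let $B=M$, $1\le G\le N$ and $CG\ln(eN/G)\le d\le M$. Fix any $x\in\mathbb R^N$ and $\sigma\ge0$. With probability at least $1-e^{-d/C}$, the output $\hat x$ of CLAMP satisfies (a) and (b) for every set $S$ with*

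$$g(S)\le G/2,\qquad M\ge|S|+4d/\gamma. \tag{4}$$

*(a) If $\sigma=0$ and $x$ is supported in $S$, then $\hat x=x$, and at most $g(S)$ global searches are made.*

*(b) In general,*

$$\|\hat x-x\|^2+\sigma^2\le\frac1{(1-\gamma)^3}\min\left\{\|\hat x(S)-x\|^2+\sigma^2,\ \ \frac{M\,(\|x_{S^c}\|^2+\sigma^2)}{M-|S|}\right\}.$$

Taking $\gamma=\frac12$, $G=2g$ and the smallest permitted $d$ gives (1).

Both proofs use two deterministic lemmas. The first explains why we allow twice as many groups as the signal has. Its case $k=2$ will limit the number of wrong indices spent on bridging gaps between groups.

**Lemma 1.** *Let $g(S)\le G/2$, and let $T'\in\mathcal F$ satisfy $w(T')\ge w^*-\zeta$. Then*

$$w(S\setminus T')\le k\,\big(w(T'\setminus S)+\zeta\big)\qquad\text{for }k=1,2. \tag{5}$$

*Proof.* The case $k=1$ restates $w(S)\le w(T')+\zeta$.

For $k=2$, we first show by a standard exchange argument that $w(U)+w(V)\le2w^*$ whenever $g(U)+g(V)\le2G$. This is clear if $U,V\in\mathcal F$. Otherwise, say $g(U)>G>g(V)$.

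Extend the two indicator sequences by zeros at positions $0$ and $N+1$. Let $n_U(t)$ and $n_V(t)$ count their changes of value up to position $t$. The difference $n_U-n_V$ moves from $0$ to $2g(U)-2g(V)\ge4$ in steps of size at most one, so it equals $2$ at some $t$. By parity, the indicators agree at $t$. Exchanging their tails after $t$ gives sets with $g(U)-1$ and $g(V)+1$ groups and the same total weight. Repeat until both sets lie in $\mathcal F$.

Now $g(S\cap T')\le g(S)+G$. Hence $w(S\cap T')+w(S)\le2w^*\le2w(T')+2\zeta$, which is (5). ∎

**Lemma 2.** *Let $|S|\le B$. Suppose that in every round there is $\zeta\ge0$ such that*

*(P1) $w(J)\le\zeta$ for every $J\in\mathcal F$ disjoint from $S$, and*

*(P2) every $T'\in\mathcal F$ with $w(T')\ge w^*-\zeta$ is accepted.*

*Then CLAMP stops with zero residue after at most $g(S)$ global searches.*

*Proof.* Call a group of $S$ *seeded* if it meets the result of an earlier global search.

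**Case 1: During a global search.** The result has weight $w^*$, so it is accepted by (P2). The algorithm can therefore stop only with zero residue.

**Case 2: During a local search.** Let $T^*$ be the set that a global search would return in this round. By Case 1, $|T^*|\le B$. Suppose that $T^*$ meets only seeded groups of $S$, and let $J$ be the union of the groups of $T^*$ that miss $S$.

Every other group of $T^*$ has length at most $B$ and meets a seeded group of length at most $B$. It therefore lies in $W$. So $T^*\setminus J$ is available to the local search, and by (P1) its weight is at least $w^*-\zeta$. By (P2), the local result is accepted.

It follows that each global search actually performed seeds a new group of $S$. ∎

**Proof of Theorem 1.** Let $T$ be the current support, and put $R=R(T)>0$. Then $|T|\le2K$, $h\ge\frac56$ and $w_j=q_j^2-R/(8K)$. Set $v=x-\hat x(T)$ and $e=A^{\mathsf T}Av-v$. Since $r=Av$ and $A^{\mathsf T}r$ vanishes on $T$,

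$$q_j=h(x_j+e_j)\quad(j\in T),\qquad q_j=x_j+e_j\quad(j\notin T). \tag{6}$$

If $A$ has isometry constant at most $\delta$ on a set $\Omega\supseteq S\cup T$, then

$$\|e_\Omega\|^2\le\delta^2\|v\|^2\le\frac{\delta^2R}{1-\delta}. \tag{7}$$

*Hypothesis (i).* Put $\zeta=R/56$, the bound in (7) for $\delta=\frac18$. Let $U\in\mathcal F$ and $b=|U\setminus S|$. Split $U\setminus S$, in increasing order, into $\lceil b/K\rceil$ pieces $I$ of size at most $K$.

Each set $S\cup T\cup I$ has at most $4K$ indices. It is the union of $S$, $T$ and the intersection of $U$ with an interval, so it has at most $3G$ groups. By (6) and (7), $\|q_I\|^2\le\zeta$. Since $R/(8K)=7\zeta/K$,

$$w(U\setminus S)\le(1-6b/K)\,\zeta .$$

This proves (P1). For $T'$ as in (P2) and $b=|T'\setminus S|$, Lemma 1 now gives

$$\|q_{S\setminus T'}\|^2-7\zeta\le k\,(2-6b/K)\,\zeta\qquad(k=1,2).$$

The case $k=2$ gives $b\le11K/12$. Hence $|T'|\le2K$ and $A_{T'}$ has full column rank. The case $k=1$ gives $\|q_{S\setminus T'}\|\le3\sqrt\zeta$, so $\|x_{S\setminus T'}\|\le(\frac65\cdot3+1)\sqrt\zeta$ by (6) and (7). As $R(T')\le\|A_{S\setminus T'}x_{S\setminus T'}\|^2$,

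$$\psi(T')\le\frac{36}{25}\cdot\frac98\cdot\frac{4.6^2}{56}\,R<\frac34\,\psi(T).$$

This proves (P2).

*Hypothesis (ii).* Put $\delta=\delta_{K+1}<\frac13$, and assume inductively that $T\subseteq S$. Let $j\notin S$ and $t=\|v\|^2$. We have $v_j=0$ and $\langle e,v\rangle=R-t$. Bessel's inequality and (7) on $S\cup\{j\}$ give

$$q_j^2\le\delta^2t-\frac{(R-t)^2}{t}\le2R\big(1-\sqrt{1-\delta^2}\big)\le\frac98\delta^2R<\frac R{8K}.$$

All weights outside $S$ are therefore negative, and (P1) holds with $\zeta=0$. Since $G\ge K$, every subset of $S$ lies in $\mathcal F$. So both searches return subsets of $S$, which continues the induction.

A global maximizer $T'$ contains every index of positive weight, so $\|q_{S\setminus T'}\|^2\le R/8$. If $K\ge2$, then $\delta<0.24$ and, as before,

$$\psi(T')\le\Big(\frac{12}{11}\Big)^2(1+\delta)\Big(\frac{12}{11\sqrt8}+\frac{\delta}{\sqrt{1-\delta}}\Big)^2R<\frac34\,\psi(T).$$

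If $S=\{j\}$, then $T=\emptyset$ and $q_j^2=\|a_j\|^2R>R/8$, so $T'=S$ and $\psi(T')=0$. Thus (P2) holds.

Under either hypothesis Lemma 2 applies. At the end $Av=0$, and the isometry on $S\cup T$ gives $v=0$. ∎

When $M$ is close to $K$, even $A_S$ is badly conditioned and (7) is of no use. We replace it by an estimate for the weights themselves. For any set $T$, define

$$m(T)=M-|T|,\qquad \nu(T)^2=\sigma^2+\|x_{T^c}\|^2,$$

and put $\varphi(T)=\nu(T)^2/m(T)$ when $m(T)>0$. Write $\eta=1-\gamma$.

**Lemma 3.** *Let $0<\varepsilon\le\frac1{16}$. In the setting of Theorem 2, with $C=C(\varepsilon,\kappa)$, the following holds with probability at least $1-e^{-d/C}$. For every $T\in\mathcal F$ with $m(T)\ge d$, the matrix $A_T$ has full column rank and, writing $\varphi=\varphi(T)$,*

$$\psi(T)\ \text{ and }\ \|\hat x(T)-x\|^2+\sigma^2\ \text{ lie in }\ [(1-\varepsilon)M\varphi,\ (1+\varepsilon)M\varphi]. \tag{8}$$

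*Moreover, for every $J=U\setminus V$ with $U,V\in\mathcal F$, the weights computed from $T$ satisfy*

$$\big|\,h^{-2}w(J)-\|x_J\|^2+\eta\varphi|J|\,\big|\le\varepsilon\big(\|x_J\|^2+\varphi|J|+\varphi d\big). \tag{9}$$

*Proof.* We use two facts about a vector $\xi$ with independent entries of mean zero, variance one and subgaussian norm at most $\kappa$. For a fixed unit vector $u$, the variable $\langle\xi,u\rangle$ has subgaussian norm $O(\kappa)$ [22, Prop. 2.6.1]. For a fixed orthogonal projection $Q$ of rank $k$, by [23, Thm. 2.1],

$$\Pr\big(\,\big|\,\|Q\xi\|-\sqrt k\,\big|>t\big)\le2\exp(-c_0t^2/\kappa^4), \tag{10}$$

where $c_0>0$ is absolute.

Let $\theta$ be a small absolute multiple of $\varepsilon$. Let $s=\lfloor c_1\theta^2d\rfloor$, with $c_1=c_1(\kappa)\le1$ small. For large $C$ we have $s\ge c_1\theta^2d/2\ge1$. Below, $O(\cdot)$ hides absolute constants, and *likely* means with failure probability $O(Ne^{-cd})$ for some $c=c(\varepsilon,\kappa)>0$.

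Put $z_j=\sqrt Ma_j$, $Z=\sqrt MA$ and $x_0=\sigma$. Fix $T$ and $J$, write $m=m(T)$ and $\nu=\nu(T)$, and let $p=q/h$.

*Step 1: the residue.* Each column of $Z_T$ is independent of the span of the preceding ones, and this span has codimension at least $d$. By (10), full rank is likely. The vector $\sum_{j\notin T}x_jz_j$, where the sum includes $j=0$, is independent of $Z_T$ and has independent entries of variance $\nu^2$. By (10) again, it is likely that

$$MR(T)=(1+O(\theta))\,m\nu^2,\qquad\text{that is,}\qquad\psi(T)=(1+O(\theta))M\varphi. \tag{11}$$

*Step 2: a small piece.* Let $1\le|I|\le s$, with either $I\subseteq T$ or $I\cap T=\emptyset$. Define

$$Q=P^\perp_{T\setminus I},\qquad H=Z_I^{\mathsf T}QZ_I,\qquad v=\sum_{j\notin T\cup I}x_jz_j,\qquad f=\frac1mZ_I^{\mathsf T}Qv,$$

where the sum again includes $j=0$. The objects $Q$, $Z_I$ and $v$ are independent, and $\sqrt M\,Qy=QZ_Ix_I+Qv$. From (3) when $I\cap T=\emptyset$, and from the normal equations when $I\subseteq T$,

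$$p_I=\frac1mHx_I+f\quad(I\cap T=\emptyset),\qquad p_I=\hat x(T)_I=x_I+mH^{-1}f\quad(I\subseteq T). \tag{12}$$

Condition on $Z_{T\setminus I}$, assumed to have full rank. The rank of $Q$ is then between $m$ and $m+s\le(1+\theta)m$. Apply (10) with $t=\theta\sqrt m$ to $Z_Iu$, for each $u$ in a $\frac14$-net of the unit sphere of size at most $9^s$. The choice of $c_1$ pays for the net. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Applying (10) also to $v$, we find it likely that

$$\|H/m-\mathrm{Id}\|=O(\theta),\qquad\|Qv\|^2=(1+O(\theta))\,m\,\big(\nu^2-\|x_{I\setminus T}\|^2\big).$$

Next condition only on $Q$ and $v$. If $Qv\ne0$, then $\xi=Z_I^{\mathsf T}Qv/\|Qv\|$ has independent, centered, subgaussian entries of variance one. So it is likely that

$$\big|\,\|\xi\|-\sqrt{|I|}\,\big|\le\theta\sqrt s,\qquad|\langle\xi,x_I\rangle|\le\theta\sqrt s\,\|x_I\|.$$

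Since $f=\|Qv\|\,\xi/m$ and $s\le\theta m$, we obtain

$$\|f\|^2=\varphi|I|+O(\theta)\big(\|x_{I\setminus T}\|^2+\varphi s\big),\qquad|\langle f,x_I\rangle|=O(\theta)\big(\|x_I\|^2+\varphi s\big).$$

These estimates also hold if $Qv=0$, since then $\nu^2=\|x_{I\setminus T}\|^2$ on the event above. By (12), $\|p_I-x_I-f\|=O(\theta)(\|x_I\|+\|f\|)$. Therefore

$$\|p_I\|^2=\|x_I\|^2+\varphi|I|+O(\theta)\big(\|x_I\|^2+\varphi s\big). \tag{13}$$

For $I\subseteq T$, (12) also gives

$$\|\hat x(T)_I-x_I\|^2=\varphi|I|+O(\theta)\,\varphi s. \tag{14}$$

*Step 3: summation.* Split $J\cap T$ and $J\setminus T$ into at most $|J|/s+2$ such pieces in total. Sum (13) over them, and use (11) in the identity

$$h^{-2}w(J)=\|p_J\|^2-(2-\gamma)\,|J|\,\psi(T)/M.$$

This gives (9). Summing (14) over pieces of $T$ and adding $\nu^2=m\varphi$ gives the remaining half of (8).

For fixed $T$ and $J$, the total failure probability is $O(N^2e^{-cd})$. A set is determined by the left and right endpoints of its groups, so $|\mathcal F|\le(eN/G)^{2G}$. Also $G\ln(eN/G)\ge\ln(eN)$. A union bound over $(T,U,V)\in\mathcal F^3$ completes the proof. ∎

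**Proof of Theorem 2.** Work on the event of Lemma 3 with $\varepsilon=\gamma/56$. Fix $S$ satisfying (4), and put $D=m(S)\ge4d/\gamma\ge8d$. The current support $T$ always satisfies $m(T)\ge d$. While $R(T)>0$, (8) gives $\varphi=\varphi(T)>0$. Set $\zeta=\varepsilon h^2\varphi d$.

*Claim. If $\varphi(S)\le\eta^2\varphi$, then every $T'\in\mathcal F$ with $w(T')\ge w^*-\zeta$ is accepted.*

To prove this, put

$$a=|S\setminus T'|,\qquad b=|T'\setminus S|,\qquad\alpha=\|x_{S\setminus T'}\|^2/\varphi,\qquad\beta=\|x_{T'\setminus S}\|^2/\varphi,$$

and $E=\alpha+\beta+a+b+3d$. Write $m'=m(T')=D+a-b$, which is not yet known to be positive. Note that $\beta\le\nu(S)^2/\varphi\le\eta^2D$. Lemma 1 and (9) give

$$\alpha-\eta a\le k(\beta-\eta b)+k\varepsilon E\qquad(k=1,2). \tag{15}$$

The case $k=2$ reads $\alpha+\eta b\le\eta(a-b)+2\beta+2\varepsilon E$. Multiplying by $2/\eta\in[2,4]$ yields $\alpha+2b\le2(a-b)+8\beta+8\varepsilon E$. Hence

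$$E\le3(a-b)+9\beta+3d+8\varepsilon E\le3m'+7D+8\varepsilon E,$$

and so $E\le6m'+14D$. The error in (15) is thus controlled by the number of spare measurements, however large $|S|$ is.

The case $k=1$ now gives

$$0\le\frac{\nu(T')^2}{\varphi}=\frac{\nu(S)^2}{\varphi}+\alpha-\beta\le\eta^2D+\eta(m'-D)+\varepsilon E\le(\eta+6\varepsilon)m'-\frac{\gamma D}4,$$

where we used $\eta-\eta^2\ge\gamma/2$ and $14\varepsilon=\gamma/4$. Since $0<\eta+6\varepsilon<1$, it follows that

$$m'\ge\gamma D/4\ge d,\qquad\varphi(T')\le(\eta+6\varepsilon)\varphi.$$

So Lemma 3 applies to $T'$. It gives full column rank and

$$\frac{\psi(T')}{\psi(T)}\le\frac{1+\varepsilon}{1-\varepsilon}(\eta+6\varepsilon)\le\eta+9\varepsilon\le1-\frac\gamma2 .$$

This proves the claim.

(a) Here $\varphi(S)=0$, so the claim gives (P2) in every round. If $J\in\mathcal F$ misses $S$, then $x_J=0$, and (9) gives $w(J)\le\zeta$. This is (P1). By Lemma 2, the algorithm reaches $\psi(T)=0$ within $g(S)$ global searches. Then $\hat x=x$ by (8).

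(b) At termination, either $R(T)=0$, in which case $\varphi(T)=0$, or a global maximizer was rejected. In both cases $\varphi(T)\le\eta^{-2}\varphi(S)$, in the second by the claim. Apply (8) to $T$ and to $S$, and use $(1+\varepsilon)/(1-\varepsilon)\le1/\eta$. ∎

*Remark (unknown number of groups).* Run CLAMP for $G=2,4,8,\dots$ with $d=CG\ln(eN/G)$, as long as $G\le N$ and $d\le M$. Keep the output with the least $\psi$. With probability at least $1-1/N$, Lemma 3 holds for all runs. By (8), this choice costs at most one more factor $(1+\varepsilon)/(1-\varepsilon)$, and the square of that factor is at most $1/\eta$. So (b), and with it exact recovery, holds for every $S$ that satisfies (4) in some run.

### C. Comparison with LAMP, OMP and Arbitrary Decoders

The seed rule shared by LAMP and OMP fails in the regime (1). Let $A$ be Gaussian, and let $x$ be the indicator of one interval of length $K\le N^{1/4}$. Take $\sigma=0$ and $M\le\frac14K\ln N$, and let $N\to\infty$.

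Off the support, the correlations $\sqrt M\langle a_j,y\rangle/\|y\|$ are independent standard normal variables. Their maximum is $(\sqrt2-o(1))\sqrt{\ln N}$. On the support, each equals $\sqrt M\|y\|/K$ plus a centered normal variable of variance at most one. With probability tending to one, all of these are at most $(\frac12+\frac1{\sqrt2}+o(1))\sqrt{\ln N}$ in absolute value. The first seed is then wrong. For the same signal, CLAMP needs $K+O(\ln N)$ measurements and one global search.

No decoder can use fewer than $K$ measurements, even if it knows the support. Nor can Theorem 2 hold for all signals simultaneously when $M<2K\le N$, because the first $2K$ columns are then dependent. Finally, the additive term in (1) is necessary for part (b), even when it is much smaller than $K$. The proof adapts the usual Fano argument for sparse recovery [24].

**Theorem 3.** *For every $C_0\ge1$ there is $c>0$ with the following property. Let $A$ and $a_0$ be Gaussian, $\sigma=1$, $2\le g\le K<N$, and*

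$$K+g\le M\le K+c\,g\ln\frac{N-K}{g}.$$

*Then no decoder achieves $\|\hat x-x\|^2\le C_0M/(M-K)$ with probability at least $0.9$ for each $x$ supported on $K$ indices in at most $g$ groups.*

*Proof.* Suppose that such a decoder exists. Put $D=M-K$, $k=g-1$, $K_0=K-k$ and $m=M-K_0\le2D$. Write $A=[A'\ A'']$ and $x=(u,z)$, with $u\in\mathbb R^{K_0}$. Let $P^\perp$ project onto the orthogonal complement of the range of $A'$.

Among the last $N-K$ indices, choose $k$ disjoint blocks of length $n=\lfloor(N-K)/k\rfloor$. Consider vectors $z$ with one nonzero entry in each block, equal to $\sqrt{L/k}$, where $L$ is fixed below. Each such vector has at most $2^kn^{k/2}$ neighbours, itself included, that differ from it in at most $k/2$ blocks. A greedy choice therefore gives a family $\mathcal Z$ of at least $(n/4)^{k/2}$ vectors with squared distances at least $L$. The hypothesis forces $\ln((N-K)/g)\ge1/c$. So for small $c$ we have $\ln|\mathcal Z|\ge D/(8c)$.

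Draw $z$ uniformly from $\mathcal Z$ and $v\sim N(0,t^2\mathrm{Id})$, independently of each other and of $(A,a_0)$. Set $u=v-A'^\dagger(A''z+a_0)$. As $t\to\infty$, the total variation distance between the laws of $(A,a_0,z,u)$ and $(A,a_0,z,v)$ tends to zero. The decoder therefore succeeds with probability at least $0.9-o(1)$. Moreover,

$$y=A'v+P^\perp(A''z+a_0).$$

Let $(\tilde z,\tilde a_0)$ be a conditionally independent copy of $(z,a_0)$ given $(A,y)$, and define $\tilde x=(\tilde u,\tilde z)$ in the same way. With probability at least $0.8-o(1)$ the decoder succeeds for both $x$ and $\tilde x$, and then

$$\|x-\tilde x\|^2\le4C_0M/D. \tag{16}$$

The vector $z$ is observed only through $m$ Gaussian channels of average signal-to-noise ratio $L$. Its mutual information with $(A,y)$ is thus at most $\frac m2\ln(1+L)$. Fano's inequality gives $\Pr(\tilde z=z)\le8c\ln(2+2L)$.

Given $A'$, the projections of $A''$, $a_0$ and $\tilde a_0$ onto the range of $A'$ are independent of each other and of $(z,\tilde z)$. Hence $\|u-\tilde u\|^2=(\|z-\tilde z\|^2+2)F$, where $F$ has the law of $\|A'^\dagger a_0\|^2$. This is the law of a ratio $\chi^2_{K_0}/\chi^2_{m+1}$ of independent variables [14, Prop. 3.1]. So $F\ge c_2K_0/m$ with probability at least $0.9$, for an absolute constant $c_2\in(0,1]$.

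Take $L=9C_0/c_2$, and take $c$ so small that $\Pr(\tilde z=z)\le\frac14$. With probability at least $0.65$,

$$\|x-\tilde x\|^2\ge L\,(1+c_2K_0/m)\ge c_2LM/m>4C_0M/D.$$

For large $t$ this contradicts (16). ∎

### D. A Note on Time Complexity

Let $x$ have at most $K$ nonzero entries, with $K=N$ allowed. In a given round, let $\mu$ be the largest of $\sigma^2$ and the numbers $x_j^2$ for $j\notin T$. The isometry bounds in Theorem 1, or (8) in Theorem 2, give

$$\mu/2\le\psi(T)\le2B(K+1)\mu.$$

The number $\mu$ takes at most $K+1$ positive values, and each accepted step multiplies $\psi$ by at most $1-\gamma/2$. Hence there are $O(\gamma^{-1}K\ln(2BK))$ rounds, whatever the amplitudes are.

A least squares fit costs $O(MB^2)$ arithmetic operations. A global search costs $O((M+G)N)$, and a local search costs $O((M+G)|W|)$. The total is therefore polynomial.

In the exact recovery statements, $|W|\le5gGB$. For $G=O(M)$ and fixed $\gamma$, the cost is $O(gMN)$ plus a polynomial in $M$ that does not involve $N$. This establishes for CLAMP the dependence on $N$ that was proposed for LAMP in [1].

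## V. Extension to MMV Model

A B-scan gives multiple measurement vectors $Y=AX$, where the $P$ columns of $X$ correspond to antenna positions. Suppose that column $p$ is supported on $K_p$ indices in at most $g$ groups. The supports need not be aligned.

Apply Theorem 2 to each column, with $G=2g$, $\gamma=\frac12$ and $d=C\big(G\ln(eN/G)+\ln(P/\rho)\big)$. By a union bound, one random matrix with

$$M=\max_pK_p+O\big(g\ln(eN/g)+\ln(P/\rho)\big)$$

rows allows exact recovery of any fixed such image with probability at least $1-\rho$.

## VI. Discussion and Future Work

For a fixed clustered signal, not knowing the support costs only an additive $O(g\ln(eN/g))$ measurements. A locally adapting pursuit achieves this in polynomial time with at most $g$ global searches. For stable recovery from Gaussian measurements, Theorem 3 shows that this cost has the right order when $g\ge2$, $K\le N/2$ and $N/g$ is large.

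The constant $C$ has not been optimized, and we make no claim about performance at small problem sizes. Its best value remains open. So does the question of whether (1) can be reached by a pursuit that never discards an index. For B-scans, it would be useful to know whether the additive term can be shared among neighbouring columns whose groups drift slowly.
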